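# Convex rankings for matroid spanning problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a matroid with non-negative costs, we look for a cheapest set of elements that spans a prescribed target. Minimum bases, shortest paths, minimum cuts, $T$-joins and Steiner forests are special cases. We determine, for all matroids and all targets, whether some convex ranking structure in the sense of Faigle, Kern and Peis solves this problem on its own ground set. The set family, the valuation and the ranking function may be chosen freely. There are exactly four excluded minors, and every solvable problem is a minimum basis problem whose elements have been replaced by binary subproblems. If the matroid is 3-connected and no single element spans the target, only minimum basis problems and shortest path problems in graphs remain. Valid inequalities with arbitrary non-negative coefficients solve no further problems if the matroid is binary, or if it is 3-connected and the target has rank at least two.

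## 1 Introduction

The algorithms of Kruskal and Dijkstra solve two instances of one problem: buy elements of a matroid, as cheaply as possible, until a given target is spanned. For Kruskal the target is the whole matroid. For Dijkstra it is one extra edge of a graph. Both algorithms raise dual variables greedily and never lower them. It is natural to ask which other spanning problems can be solved in this way.

The ranking model of Faigle, Kern and Peis [7] makes the question precise. It contains both algorithms, as well as Frank's [8] two-phase procedure, and it explains their success by a notion of convexity that does not presuppose supermodularity. The model therefore leaves room for greedy algorithms that no lattice structure would reveal. Its criterion, however, applies to a given set family, valuation and ranking function. To decide whether a *problem* is solvable, one has to control all such choices at once.

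The classical converse theorems (see Edmonds [6] or Helman et al. [11]) concern the single rule that always takes the best admissible element. Seymour [16] characterized the matroids with the integral max-flow min-cut property. His theorem deals with inequalities of right-hand side 1, and these do not even describe the spanning trees of a triangle. Matuschke and Peis [13] showed that the paths of a planar network form a consecutive submodular lattice only in the $(s,t)$-planar case. This limits one sufficient condition for the greedy algorithm, but not the algorithm itself.

Our main result answers the question for arbitrary matroids and arbitrary valuations (Theorem 2.1). A spanning problem admits a convex ranking if and only if it avoids four minors. Moreover, non-constant valuations are needed for one purpose only: to run Kruskal's algorithm on top of disjoint binary subproblems. In the 3-connected case, when no single element spans the target, the two classical problems are the only solvable ones (Theorem 6.1). For two large classes of problems, the negative results extend to greedy dual ascent with any valid inequalities (Theorem 7.1). Throughout, we work in the original variables, and we put no restriction on the effort needed to evaluate a ranking function.

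The central step is a theorem on non-binary matroids. Bixby [4], Seymour [18] and Oxley [14] found the unavoidable minors through one, two and three prescribed elements. We find the unavoidable minors through an element that is not in general position (Theorem 4.1). Its proof uses the technique of shortening a sequence that bridges a separation (*cf.* [9,10,17]). What we need about binary matroids is derived from Tutte's theory [19] and the theorems of Bixby and Cunningham [5] and Asano et al. [1].

## 2 Spanning problems

### 2.1 Rooted matroids

Our matroid terminology follows Oxley [15]. Let $M$ be a matroid on $E=N+\ell$, where the *root* $\ell$ is neither a loop nor a coloop. A set $B\subseteq N$ is a *path* if $B+\ell$ is a circuit, and $D\subseteq N$ is a *cut* if $D+\ell$ is a cocircuit. (The paths form a port in the sense of Lehman [12].) Every cut meets every path. For $c\in\mathbb R^N_+$, the *spanning problem* is

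$$\min\{c(B)\mid B \text{ is a path}\}. \tag{1}$$

Larger targets are included. Let $M_0$ be a matroid on the disjoint union $N\cup T$, where $N$ spans $T$ and $r(T)\ge 1$. Add $\ell$ freely to the closure of $T$, so that

$$r(X+\ell)=\min\{r(X)+1,\ r(X\cup T)\},$$

and delete $T$. The paths are then the minimal subsets of $N$ that span $T$.

The root is *free* if all circuits through it are spanning, that is, if the paths are the bases of $M\backslash\ell$.

A *rooted minor* is a minor in which $\ell$ is still present and is neither a loop nor a coloop. Isomorphisms must preserve the root. The paths of $M/Z$ are the minimal sets of the form $B-Z$, and the paths of $M\backslash Y$ are the paths that avoid $Y$.

We use the connectivity function

$$\lambda(S)=r(S)+r(E-S)-r(E)=r(S)+r^*(S)-|S|.$$

It is symmetric and submodular. It does not increase when an element of the closure $\mathrm{cl}(S)$ or the coclosure $\mathrm{cl}^*(S)$ is added to $S$. For $x\notin S$, we have $\lambda_{M/x}(S)=\lambda_M(S)-1$ if $x$ is a non-loop in $\mathrm{cl}(S)$, and $\lambda_{M/x}(S)=\lambda_M(S)$ otherwise. The dual statement holds for deletion.

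A connected matroid $M$ that is not 3-connected is the 2-sum of smaller connected matroids $M'$ and $M''$ along a basepoint $z$. We take $\ell$ in $M'$ and root $M''$ at $z$. The following facts are standard.

(S1) The paths of $M$ are the paths of $M'$ that avoid $z$ and the sets $(B'-z)\cup B''$, where $B'\ni z$ and $B''$ are paths of $M'$ and $M''$. The same holds for cuts.

(S2) $M'$ and $M''$ are isomorphic to rooted minors of $M$. Every 3-connected rooted minor of $M$ with at least four elements is isomorphic to a rooted minor of $M'$ or of $M''$.

### 2.2 Rankings and ascent rules

A *ranking structure* [7] consists of a family $\mathcal F$ of non-empty subsets of $N$, a valuation $v:\mathcal F\to\mathbb R_+$ and a ranking function $\mu$. For each $X\subseteq N$, the set $\mu(X)$ is a member of $\mathcal F\cup\{\emptyset\}$ of largest value among those contained in $X$, where $v(\emptyset)=0$. The associated polyhedron is

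$$\mathbb P_+(v)=\{x\in\mathbb R^N_+\mid x(F)\ge v(F)\ \ \forall F\in\mathcal F\}.$$

It is convenient to describe the greedy algorithm for general inequalities. An *ascent rule* assigns to each $X\subseteq N$ either the instruction to stop or a pair $(a,\beta)$. Here $a\ge0$ is a non-zero vector with support in $X$, and $a(B)\ge\beta$ holds for every path $B$.

**Greedy Algorithm**

(G$_0$) Set $X\leftarrow N$ and $\gamma\leftarrow c$.

(G$_1$) While the rule assigns a pair $(a,\beta)$ to $X$: select $p$ with $a_p>0$ so that $y=\gamma_p/a_p$ is minimal, and update $\gamma\leftarrow\gamma-ya$ and $X\leftarrow X-p$.

A run produces elements $p_j$, pairs $(a^j,\beta_j)$ and numbers $y_j\ge0$ for $j=1,\dots,k$. Every path $B$ satisfies

$$c(B)\ \ge\ \sum_j y_j\,a^j(B)\ \ge\ \sum_j y_j\beta_j. \tag{2}$$

The rule is *exact* if the last sum equals the optimum of (1) for every $c\ge0$ and every run.

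The algorithm of [7] is this procedure with $a=\mathbf 1_{\mu(X)}$ and $\beta=v(\mu(X))$. It stops when $\mu(X)=\emptyset$. The *marginal vector* of a run is the unique $h$ that vanishes outside $\{p_1,\dots,p_k\}$ and satisfies $\langle a^j,h\rangle=\beta_j$ for all $j$. The structure is *convex* if all marginal vectors lie in $\mathbb P_+(v)$. Since $\langle c,h\rangle=\sum_j y_j\beta_j$, linear programming duality then shows that $h$ minimizes $c$ over $\mathbb P_+(v)$ [7, Theorem 5.1].

We call $M$ *greedy* if there is a convex ranking structure on $N$ with

$$\mathbb P_+(v)=\mathrm{conv}\{\mathbf 1_B\mid B\text{ is a path}\}+\mathbb R^N_+. \tag{3}$$

### 2.3 The main theorem

The *obstructions* are the following four rooted matroids.

- $U$ is the four-point line $\{\ell,p,q,g\}$ together with an element $e$ parallel to $\ell$.
- $W$ is the whirl of rank 3 with the three-point lines $\{\ell,e,f\}$, $\{g,p,e\}$ and $\{g,q,f\}$.
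- $F_7$ is the Fano plane, with any root.
- $M^*(K_{3,3})$ is the bond matroid of $K_{3,3}$, with any root.

Let $N_1,\dots,N_m$ be disjoint subsets of $N$, let $M_i$ be a connected rooted matroid on $N_i+\ell_i$, and let $R$ be a matroid on $[m]=\{1,\dots,m\}$. We say that $M$ is *composed* of $R$ and the *parts* $M_i$ if its paths are exactly the sets

$$\bigcup_{i\in I}B_i\qquad(I\text{ a basis of }R,\quad B_i\text{ a path of }M_i).$$

**Theorem 2.1** *For every rooted matroid $M$, the following statements are equivalent:*

(a) *$M$ is greedy.*

(b) *$M$ has an exact ascent rule whose vectors have $(0,1)$-components.*

(c) *No obstruction is a rooted minor of $M$.*

(d) *$M$ is composed of some matroid $R$ and binary parts that have no rooted $F_7$- or $M^*(K_{3,3})$-minor.*

We have just seen (a) $\Rightarrow$ (b). The implications (b) $\Rightarrow$ (c), (c) $\Rightarrow$ (d) and (d) $\Rightarrow$ (a) are proved in Sects. 3, 4 and 5.

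## 3 Level vectors

A vector $a\ge0$ is a *level vector* if $a(B)$ has the same positive value, the *level*, for all paths $B$. In the terminology of Bertsimas and Teo [3], it defines an inequality of strength 1.

**Lemma 3.1** *If $M$ has an exact ascent rule, then every rooted minor of $M$ has a level vector that is a restriction of one of the vectors of the rule.*

*Proof* Deletion only removes paths, so it suffices to treat a contraction $M/Z$. Let $X$ be the union of its paths. The other elements of $M/Z$, apart from $\ell$, lie outside the component of $\ell$, and contracting them changes no path. Hence the paths of $M/Z$ are the minimal sets $B\cap X$, where $B$ is a path of $M$.

Consider costs that are positive on $X$ and zero elsewhere. As long as the current vector has a support element outside $X$, we let the algorithm select the first such element in a fixed order, with $y=0$. These steps do not depend on the costs on $X$. The optimum is positive, so the rule cannot stop during them. It therefore reaches a pair $(a,\beta)$ with support in $X$. This pair is independent of the costs and receives a positive multiplier.

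Given a path $B'$ of $M/Z$, put cost 1 on $B'$ and cost $|N|+1$ on $X-B'$. A path $B$ of $M$ with $B\cap X=B'$ is optimal. So (2) holds with equality, and $a(B')=a(B)=\beta$. Finally, $\beta>0$ because every element of $X$ lies in some $B'$. □

The converse is the usual reverse deletion argument (*cf.* [2,3]).

**Lemma 3.2** *Suppose a rule stops at $X$ if $N-X$ spans $\ell$, and otherwise assigns a level vector of $M/(N-X)$ with its level. Then the rule is exact. Moreover, every run admits a path $B\subseteq\{p_1,\dots,p_k\}$ with $a^j(B)=\beta_j$ for all $j$.*

*Proof* The inequalities are valid, since every path of $M$ contains a path of $M/(N-X)$. Among the paths in $\{p_1,\dots,p_k\}$, choose $B$ so that $\sum_{p_i\in B}2^i$ is minimal. Put $Z_j=\{p_1,\dots,p_{j-1}\}$. A path $B'$ with $B'-Z_j\subsetneq B-Z_j$ would contradict this choice. So $B-Z_j$ is a path of $M/Z_j$, and $a^j(B)=\beta_j$. The final vector $\gamma$ vanishes on $B$. Hence (2) holds with equality. □

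**Lemma 3.3** *$U$ has no level vector with $(0,1)$-components. The other three obstructions have no level vector at all.*

*Proof* Suppose $a(B)=\beta>0$ for all paths. The paths of $U$ are $e$, $pq$, $pg$ and $qg$. So $a_e=\beta$ and $a_p=\beta/2$.

The paths of $W$ are

$$ef,\quad pqg,\quad pqe,\quad pqf,\quad gqe,\quad gpf. \tag{4}$$

The five triples force all components of $a$ to equal $\beta/3$, which contradicts $a_e+a_f=\beta$.

In each of the remaining cases, three paths partition $N$ and four other paths cover every element twice. This gives $a(N)=3\beta$ and $2a(N)=4\beta$, which is impossible. In $F_7$, take the three paths of size 2 and the four of size 3. In $K_{3,3}$, let $\ell=st$, and let $s_1,s_2$ and $t_1,t_2$ be the other neighbours of $s$ and $t$. Take the bonds defined by $\{s\}$, $\{t\}$ and $\{s,s_1,s_2\}$, and the four bonds defined by the sets $\{s,s_i,t_j\}$, each without $\ell$. □

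Lemmas 3.1 and 3.3 prove (b) $\Rightarrow$ (c).

## 4 Non-binary matroids

**Theorem 4.1** *Let $M$ be 3-connected and non-binary. Then $\ell$ is free, or $M$ has $U$ or $W$ as a rooted minor.*

We will use Bixby's theorem [4] that every element of a connected non-binary matroid lies in a $U_{2,4}$-minor.

### 4.1 Kites

A *kite* is a simple matroid of rank 3 on five elements $\ell,e,f,p,q$ in which $\{\ell,e,f\}$ is the only collinear triple. We call $L=\{\ell,e,f\}$ its *line* and $\{p,q\}$ its *pair*. Equivalently, the dual has rank 2, with four distinct points $\ell,e,f,q$ and with $p$ parallel to $q$. Note that $\lambda(\{p,q\})=1$.

We show that a root that is not free gives rise to a kite, and that the 2-separation of the kite cannot be bridged without creating $U$ or $W$.

**Lemma 4.1** *Let $M$ be 3-connected and non-binary, with no rooted $U$-minor. If $\ell$ is not free, then $M$ has a kite as a rooted minor.*

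*Proof* The matroid $K=M\backslash\ell$ is connected. Call a flat $Z\not\ni\ell$ of $M$ *good* if $M/Z$ has rank at least 2, $\ell$ is free in $M/Z$, and $K/Z$ is connected.

By Bixby's theorem, there is a flat $Z\not\ni\ell$ such that $M/Z$ is a line with at least four points. No element of this line is parallel to $\ell$, since $U$ is excluded. So good flats exist. Choose a minimal good flat $Z$. It is non-empty because $\ell$ is not free in $M$.

Extend a basis $I$ of $Z$ to a basis of $K$. As $K$ is connected, the fundamental circuit of some element of $N-Z$ contains an element $z\in I$. Put $Z'=\mathrm{cl}(I-z)$. In $K/Z'$, the set $N-Z$ lies in one component, $z$ belongs to this component, and $Z-Z'$ is the parallel class of $z$. So $K/Z'$ is connected. By minimality, $\ell$ is not free in $M/Z'$.

Let $H$ be a hyperplane of $M/Z'$ that contains a circuit through $\ell$. Then $z\notin H$, because $\ell$ is free in $M/Z$. Let $J$ be a basis of $H-\ell$. Then $J+z$ is a basis of $K/Z'$, and $J$ is a basis of $K/Z$. In particular, $|J|\ge2$. The connectivity of these two matroids yields:

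- an element $q$ whose fundamental circuit in $K/Z'$ contains $z$ and some $e\in J$;
- an element $d$ whose fundamental circuit in $K/Z$ contains $e$ and another element $f\in J$.

Contract $J-\{e,f\}$ in $M/Z'$. The result has rank 3, and $H$ becomes a line through $\ell,e,f$ that avoids the two distinct points $z$ and $q$. If $z$ is contracted as well, then $e,f,d$ are distinct points, and no element is parallel to the free element $\ell$.

If $d\notin H$, we thus have a kite with line $\{\ell,e,f\}$ and pair $\{z,d\}$. If $d\in H$, the line through $z$ and $q$ avoids $\ell$ and at least two of $e,f,d$. These two and $\ell$ form the line of a kite with pair $\{z,q\}$. □

**Lemma 4.2** *Let $M$ have rank 3, and let $M\backslash g$ be a kite with line $\{\ell,e,f\}$ and pair $\{p,q\}$. If neither the line nor the pair spans $g$, then $M$ has $U$ or $W$ as a rooted minor.*

*Proof* If $\ell$ lies on the line $gp$, then $M/p\cong U$. The same argument applies to $gq$. So assume that $\ell$ lies on neither line. If $e$ lies on neither, then $M/e\cong U$, and likewise for $f$. In the remaining case, one of the two lines contains $e$ and the other contains $f$. Then $M\cong W$. □

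**Lemma 4.3** *Suppose $M$ has neither $U$ nor $W$ as a rooted minor. If $M$ has a rooted kite minor with line $L$ and pair $\{p,q\}$, then $\lambda_M(S)\le1$ for some $S$ with $\{p,q\}\subseteq S\subseteq E-L$.*

*Proof* Take a counterexample with $|E|$ minimal, and let $L=\{\ell,e,f\}$. Call the sets between $\{p,q\}$ and $E-L$ *separating*. They all satisfy $\lambda_M\ge2$. By submodularity, the separating sets with $\lambda_M=2$ are closed under intersection.

Write the kite as $M/Z\backslash Y$, with $Z$ independent and $Y$ coindependent. Put $M_x=M/x$ for $x\in Z$ and $M_x=M\backslash x$ for $x\in Y$. By minimality, each $M_x$ has a separating set $S_x$ with $\lambda_{M_x}(S_x)\le1$. It follows that $\lambda_M(S_x)=\lambda_M(S_x+x)=2$.

*Claim.* Let $Q\ne E-L$ be separating, and suppose that $S_x\supseteq Q$ can be chosen for all $x\notin Q\cup L$. Then $\lambda_{M_x}(Q)\le1$ for one of these $x$.

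To see this, let $S$ be a smallest set that can serve as some $S_x\supseteq Q$. Suppose there is an element $u\in S-Q$, say with $u\in Z$. (The case $u\in Y$ is dual.) The set $S'=S\cap(S_u+u)$ has $\lambda_M(S')=2$. Contracting $u$ lowers the connectivity of $E-S_u-u$. So $u$ is a non-loop in the closure of this set, and hence in the closure of the larger set $E-S'$. Therefore $\lambda_{M_u}(S'-u)=1$. Since $Q\subseteq S'-u\subsetneq S$, this contradicts the choice of $S$ and proves the claim.

*Step 1: a triad.* Since $M$ is not itself the kite, the claim applies to $\{p,q\}$. It gives an element $g$ with $\lambda_{M_g}(\{p,q\})\le1$. The pair is independent in $M_g$. So $g\in Y$, and $g$ is a non-coloop in $\mathrm{cl}^*(\{p,q\})$. Neither $p$ nor $q$ is a coloop of the kite. Hence $Q=\{p,q,g\}$ is a cocircuit of $M$.

Consider the rank-3 matroid $M_1=M/Z\backslash(Y-g)$. Here $Q$ is a union of cocircuits, so $L$ does not span $g$. By Lemma 4.2, $g$ lies on the line $pq$. If $p,q,g$ were distinct points, we would have $M_1/e\cong U$. So we may assume that $g$ is parallel to $p$ in $M_1$. Then $Q$ has rank 2, corank 2 and connectivity 1 in $M_1$. In particular, $M\neq M_1$.

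*Step 2: a triangle.* For $x\ne g$, we may add $g$ to $S_x$, because $g$ lies in the coclosure of $\{p,q\}$. The claim now gives an element $h$ with $\lambda_{M_h}(Q)\le1$. Since $\lambda_M(Q)=2$, the cocircuit $Q$ is independent in $M$.

If $h\in Y$, then $Q$ is independent in $M_h$ and has corank at least 2 there, as it does in the minor $M_1$. This would give $\lambda_{M_h}(Q)\geq2$. So $h\in Z$, and $Q$ contains a circuit of $M/h$. This is the fundamental circuit of $g$ with respect to the independent set $(Z-h)\cup\{p,q\}$, so it remains a circuit in $M_1$. It is therefore $\{p,g\}$. Hence $\{p,g,h\}$ is a circuit of $M$.

*Step 3: a plane.* Let $M_2=M/(Z-h)\backslash(Y-g)$. It has seven elements and rank 4, and $\{p,g,h\}$ is one of its circuits. The dual $P=M_2^*$ has rank 3, and $P/g\backslash h$ is the dual of the kite. Consequently, in $P$:

- $\ell,e,f,q$ are distinct points of a line that avoids $p,g,h$;
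- $p,q,g$ are distinct collinear points.

These properties, the triad and the triangle are all symmetric in $p$ and $g$.

Suppose first that $h$ is not on the line $pq$ of $P$. The lines $hp$ and $hg$ are distinct, so one of them avoids $\ell$. By symmetry, assume that $hg$ avoids $\ell$. It also avoids one of $e,f$, say $e$. In $P\backslash f/g$, the points $\ell,e,h,q$ are distinct and $p$ is parallel to $q$. So the rank-3 matroid $M_2/f$ consists of $g$ and a kite with line $\{\ell,e,h\}$ and pair $\{p,q\}$. The sets $\{p,q,g\}$ and $\{\ell,e,h,g\}$ are circuits of $P\backslash f$, hence cocircuits of $M_2/f$. So neither the line nor the pair spans $g$. This contradicts Lemma 4.2.

Thus $h$ is on the line $pq$ of $P$. It is not parallel to both $p$ and $g$, so by symmetry assume that it is not parallel to $g$. Then $p,q,h$ are parallel in $P/g$. Hence $M_2\backslash g/q$ is a kite with line $L$ and pair $\{p,h\}$. By the minimality of $M$, there is a set $S\supseteq\{p,h\}$, disjoint from $L$, with $\lambda_{M/q}(S)\le1$. The triangle allows us to add $g$ to $S$. Now $S+q$ contains the cocircuit $Q$, so $E-S-q$ does not span $q$. Therefore

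$$\lambda_M(S+q)=\lambda_{M/q}(S)\le1.$$

But $S+q$ is separating, a contradiction. □

*Proof of Theorem 4.1* If the theorem failed, Lemma 4.1 would give a kite, and Lemma 4.3 would give a 2-separation of $M$. □

### 4.2 Composition

We now prove (c) $\Rightarrow$ (d) by induction on $|N|$. Only the component of $\ell$ matters, so assume that $M$ is connected.

If $M$ is binary, take $m=1$ and $M_1=M$. If $M$ is non-binary and 3-connected, then $\ell$ is free by Theorem 4.1. Take $R=M\backslash\ell$ and let the sets $N_i$ be singletons.

Otherwise, $M$ is a 2-sum of $M'$ and $M''$ along $z$. Both satisfy (c) by (S2). Suppose that $M''$ is binary. Decompose $M'$ by induction, and replace the part $M_i$ containing $z$ by its 2-sum with $M''$ (or by $M''$, if $N_i=\{z\}$). By (S1) and (S2), this is a decomposition of $M$ as required.

Suppose finally that $M''$ is non-binary. As $M'$ is connected, it has a cocircuit containing $\ell$ and $z$. If this cocircuit had a third element $e$, then $M'$ would have a minor consisting of three parallel elements $\ell,z,e$. Bixby's theorem, applied to $z$ in $M''$, would then give a rooted $U$-minor of $M$. So $\{\ell,z\}$ is a cocircuit of $M'$. By (S1), the paths of $M$ are the unions of a path of $M'/z$ and a path of $M''$. Decompose these two matroids by induction, and let $R$ be the direct sum of the two matroids obtained. □

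## 5 Convex rankings

### 5.1 Fronts

A *front* is a cut that meets every path exactly once. We need fronts in the binary parts. The next lemma is in the spirit of Tutte's analysis of bridges [19]. We identify the elements of a binary matroid with vectors over $GF(2)$.

**Lemma 5.1** *Let $M$ be binary, and let $H\not\ni\ell$ be a hyperplane such that $M|H$ is connected. If some circuit has at least four elements outside $H$, then $M$ has a rooted $F_7$- or $M^*(K_{3,3})$-minor.*

*Proof* We use the following fact twice. When an element $e$ outside a circuit is contracted, the circuit survives unless $e$ is the sum of a non-empty proper subset of it. In that case, the subset and its complement become circuits.

Choose $Z\subseteq H$ maximal such that $M/Z$ has a circuit $C\subseteq E-H$ with $|C|\ge4$. The rank of $M/Z$ is at least 3, so $H-Z\neq\emptyset$. Every element of $H-Z$ splits $C$ into two circuits. These have even size, since they lie in the cocircuit $E-H$, and hence size 2 by maximality.

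So $|C|=4$, and $C$ spans $M/Z$, which has rank 3. The vectors of $C$ are the four points of the Fano plane outside the line spanned by $H-Z$. One of them is the vector of $\ell$, and we may assume $\ell\in C$. If $H-Z$ contains three distinct points, we have found $F_7$.

Otherwise, $H-Z$ consists of two parallel classes $D_1,D_2$ of $M/Z$. As $M|H$ is connected, we can choose $Z'\subseteq Z$ maximal such that $(M|H)/Z'$ has a circuit $\Gamma$ meeting both $D_1$ and $D_2$. Then $Z'\neq Z$ and $\Gamma\subseteq D_1\cup D_2$. Every element of $Z-Z'$ splits $\Gamma$ into $\Gamma\cap D_1$ and $\Gamma\cap D_2$. So all these elements have the same non-zero vector $e$ in $M/Z'$, and $M/Z'$ has rank 4.

The vectors of $D_i$ lie in a set $\{f_i,f_i+e\}$. Both occur, because $\Gamma\cap D_i$ has sum $e$. The vectors of $C$ have the form

$$x+\alpha_1f_1+\alpha_2f_2+\varphi(\alpha_1,\alpha_2)\,e\qquad(\alpha_1,\alpha_2\in GF(2)).$$

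Adding $e$ to some of $x,f_1,f_2$ removes the affine part of $\varphi$. So we may assume $\varphi=0$ or $\varphi=\alpha_1\alpha_2$. In the first case, contracting $f_1+e$ turns $C\cup\{e,f_2,f_2+e\}$ into $F_7$. In the second case, consider the array

$$\begin{matrix} e & f_1 & f_1+e\\ f_2 & x & x+f_2\\ f_2+e & x+f_1 & x+f_1+f_2+e.\end{matrix}$$

Its nine vectors have rank 4, and every row and column sums to zero. The rows and columns span a space of dimension 5, which is thus the whole cycle space. It is also the cut space of $K_{3,3}$. So the array represents $M^*(K_{3,3})$, and it contains $\ell$. □

**Lemma 5.2** *A binary rooted matroid with no rooted $F_7$- or $M^*(K_{3,3})$-minor has a front.*

*Proof* We use induction and may assume that $M$ is connected. If $|E|\le3$, every cut is a front. If $M$ is a 2-sum, take fronts $D'$ of $M'$ and $D''$ of $M''$. By (S1), $D'$ is a front of $M$ if $z\notin D'$, and $(D'-z)\cup D''$ is one otherwise.

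In a 3-connected binary matroid with at least four elements, every element lies in a cocircuit whose complement is connected (Bixby and Cunningham [5]). Let $D+\ell$ be such a cocircuit. A circuit through $\ell$ meets it in an even number of elements, and hence in exactly two by Lemma 5.1. So $D$ is a front. □

### 5.2 The ranking function

We prove (d) $\Rightarrow$ (a). For $A\subseteq[m]$, let

$$\rho(A)=r_R([m])-r_R([m]-A).$$

This is the least number of elements that a basis of $R$ can have in $A$. Let $\mathcal F$ consist of the sets

$$F=\bigcup_{i\in A}D_i\qquad(\rho(A)>0,\quad D_i\text{ a cut of }M_i),$$

and put $v(F)=\rho(A)$. The incidence vector of every path lies in $\mathbb P_+(v)$.

Given $X\subseteq N$, let $A$ be the set of indices $i$ for which $X$ contains a cut of $M_i$. Equivalently, $N_i-X$ does not span $\ell_i$. Then $\rho(A)=0$ holds exactly when $N-X$ spans $\ell$, and in this case we put $\mu(X)=\emptyset$. Otherwise, Lemma 5.2 provides a front of $M_i/(N_i-X)$ for each $i\in A$, and we let $\mu(X)$ be the union of these fronts. Cuts of a contraction of $M_i$ are cuts of $M_i$, and $\rho$ is monotone. So $\mu$ is a ranking function.

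We claim that $\mathbf 1_{\mu(X)}$ is a level vector of $M/(N-X)$ with level $\rho(A)$ whenever $\rho(A)>0$. Let $B=\bigcup_{i\in I}B_i$ be a path for which $B\cap X$ is minimal.

Extend a basis of $[m]-A$ by elements of $I$ to a basis $I'$ of $R$. Then $I'\cap A\subseteq I\cap A$ and $|I'\cap A|=\rho(A)$. For $i\notin A$, the part $M_i$ has a path disjoint from $X$. For $i\in A$, all its paths meet $X$. So the minimality of $B\cap X$ forces $I\cap A=I'\cap A$. It also forces $B_i\cap X$ to be a path of $M_i/(N_i-X)$ for each $i\in I\cap A$. Each of these $\rho(A)$ paths meets the chosen front once, which proves the claim.

By Lemma 3.2, every marginal vector is the incidence vector of a path. Hence $(\mathcal F,v,\mu)$ is convex, and every $c\ge0$ attains its minimum over $\mathbb P_+(v)$ at a path. This gives (3) and completes the proof of Theorem 2.1. □

## 6 Bases and shortest paths

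Under a connectivity assumption, the classification reduces to the two classical problems.

**Theorem 6.1** *Let $M\backslash\ell$ be 3-connected with at least four elements, and suppose that no element is parallel to $\ell$. Then $M$ is greedy if and only if $\ell$ is free or $M$ is graphic.*

In the first case, (1) asks for a minimum basis. In the second, it asks for a shortest path between the ends of the edge $\ell$.

If $M$ is binary and $M\backslash\ell$ is the cycle matroid of a connected graph, then $\ell$ is represented by the incidence vector of a set $V_\ell$ of vertices of even size.

**Lemma 6.1** *If this graph is 3-connected and $|V_\ell|\ge4$, then $M$ has a rooted $F_7$- or $M^*(K_{3,3})$-minor.*

*Proof* A 3-connected graph with at least five vertices has an edge whose contraction leaves it 3-connected. A contraction lowers $|V_\ell|$ by 0 or 2. So we may assume $|V_\ell|=4$.

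Let $s\in V_\ell$. The edges not incident with $s$ form a connected hyperplane $H$ of $M$ that avoids $\ell$. By Menger's theorem, there are three paths from $s$ to the other vertices of $V_\ell$ that meet only in $s$. Together with $\ell$, they form a circuit with four elements outside $H$. Now Lemma 5.1 applies. □

*Proof of Theorem 6.1* If $\ell$ is free, then (d) of Theorem 2.1 holds. If $M$ is graphic, then (c) holds, since no obstruction is graphic.

Conversely, let $M$ be greedy. The hypotheses imply that $M$ is 3-connected. If $M$ is non-binary, then $\ell$ is free by Theorem 4.1. It remains to show that a binary $M$ which satisfies the hypotheses and (c) is graphic. Take a smallest counterexample, and put $K=M\backslash\ell$. By Lemma 6.1, $K$ is not graphic.

Asano et al. [1] proved that every triangle of a 3-connected non-graphic matroid is contained in a minor isomorphic to $U_{2,4}$, $F_7$ or $M^*(K_{3,3})$. So $\ell$ lies in no triangle.

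By Tutte's theorem [19], $K$ has a minor $K_0$ isomorphic to $F_7$, $F_7^*$, $M^*(K_{3,3})$ or $M^*(K_5)$. If $K_0$ is a proper minor, the splitter theorem [17] gives an element whose deletion or contraction leaves $K$ 3-connected with a $K_0$-minor. As $\ell$ lies in no triangle, the same operation turns $M$ into a smaller counterexample. So $K=K_0$, and there are four cases.

If $K=F_7$, then every non-zero vector is already an element of $K$, so $\ell$ has a parallel element.

If $K=M^*(K_{3,3})$, then its nine points lie on the seven lines of $PG(3,2)$ through $\ell$. So $\ell$ lies in a triangle.

If $K=F_7^*$, then it consists of seven points of $AG(3,2)$, and every point at infinity is a sum of two of them. So $M=AG(3,2)$, and contracting any element of $N$ gives $F_7$.

Finally, let $K=M^*(K_5)$. The vector $\ell$ is a non-zero linear form on the cycle space of $K_5$. It thus classifies the triangles of $K_5$ as even or odd. For each edge $e$, the matroid $K/e$ is the cycle matroid of the planar dual of $K_5-e$. This dual is 3-connected, and $V_\ell$ is the set of odd faces. By Lemma 6.1, at most two faces are odd. Each triangle is a face for six of the ten choices of $e$. So at most three triangles are odd.

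Some triangle, say $123$, is odd, and any four vertices span an even number of odd triangles. So we may assume that $124$ is odd. Each of the sets $1235$ and $1245$ then contains an odd triangle through 5, and both must be $125$. Hence the odd triangles are those through the edge $12$. Thus $\ell$ is parallel to this edge, a contradiction. □

## 7 General coefficients

The ranking model uses inequalities with $(0,1)$-coefficients. In the following two situations, this is no restriction.

**Theorem 7.1** *Let $K=M\backslash\ell$.*

(i) *If $K$ is binary, then $M$ has an exact ascent rule if and only if $M$ is greedy.*

(ii) *Let $K$ be 3-connected with at least four elements, and let $M$ arise from a target $T$ with $r(T)\ge2$. Then $M$ has an exact ascent rule if and only if its paths are the bases of $K$.*

*Proof* Both conditions are sufficient by Theorem 2.1. Suppose that $M$ has an exact ascent rule.

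(i) Lemmas 3.1 and 3.3 exclude all obstructions except $U$. This one is excluded because $U\backslash\ell$ is non-binary.

(ii) If $\ell$ is not free, then some hyperplane $H$ of $K$ spans $T$. Put $D=N-H$, and work in the matroid $M_0$ on $N\cup T$. Every set $S$ with $T\subseteq S\subseteq T\cup H$ has $\lambda(S)\ge2$. For $|S\cap N|\ge2$, this follows from the 3-connectivity of $K$. Otherwise $N-S$ is spanning, and $\lambda(S)=r(S)\ge2$.

Tutte's linking theorem [20] says that the minimum of $\lambda$ over these sets is retained by some minor on $T\cup D$. So there is a set $Z\subseteq H$ such that

$$r(T)+r(D)-r(T\cup D)\ge2\qquad\text{in }M_0/Z.$$

Choose $Z$ maximal. Then $Z\ne H$, since $H$ spans $T$. Contracting a further element lowers the left-hand side by at most one, and only if both $T$ and $D$ span that element. So the left-hand side equals 2, and $D$ spans $H-Z$. It follows that, in $M_0/Z$, the sets $T$ and $H-Z$ span the same line and $D$ has rank 3.

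Choose a basis $\{e,f\}$ of $H-Z$ and a basis $\{p,q,g\}$ of $D$ in $M_0/Z$. Each of $e,f$ lies on at most one of the lines $pq,gp,gq$, and they do not lie on the same one. After renaming, $e$ lies on none except possibly $gp$, and $f$ on none except possibly $gq$. All six sets in (4) are then paths of $M/Z$. As in Lemma 3.3, there is no level vector, contrary to Lemma 3.1. □

*Remark* Some hypothesis is needed. Take five points $e,f,p,q,g$ in general position in a plane, and let $\ell$ be the intersection of the lines $ef$ and $pq$. This matroid is not greedy, by Theorem 6.1. However, $\mathbf 1_{\{e,f,p,q\}}$ is a level vector, and every proper rooted contraction is $U$ or has a free root. So Lemma 3.2 gives an exact ascent rule. We leave the classification of exact rules with general coefficients open outside the cases of Theorem 7.1.

## 8 Examples

### 8.1 Steiner trees

Let $G$ be a connected graph with at least two terminals. Take as target a set of new edges that form a tree on the terminals. The paths of the resulting rooted matroid are the minimal Steiner trees.

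**Corollary 8.1** *The Steiner tree problem in $G$ has an exact ascent rule in the edge variables if and only if there is no partition of the vertices into connected sets $V_0,V_1,V_2,V_3$ such that*

(i) *$V_1,V_2,V_3$ contain terminals and $V_0$ does not;*

(ii) *$V_0$ is adjacent to each of $V_1,V_2,V_3$, and $V_1$ is adjacent to $V_2$ and $V_3$.*

*If there is no such partition, the problem is greedy.*

*Proof* By Theorems 2.1 and 7.1(i), it suffices to find the obstructions that can occur. $U$ cannot, because $M\backslash\ell$ is binary. In $F_7$ and in $M^*(K_{3,3})$, the root lies on two distinct lines. Both lines would span the target, which would therefore have rank 1. But then the minor would be graphic.

A $W$-minor is a restriction of a contraction of rank 3, that is, of a contraction of $G$ to four vertices. The line $ef$ spans the target. The target has rank 2, since $W$ is not graphic. So exactly three vertices are terminals, $e$ and $f$ are edges between them, and $p,q,g$ join them to the fourth vertex. This is a partition as described. Conversely, every such partition yields $W$. □

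In a 3-connected graph, Theorem 7.1(ii) leaves only two cases: there are two terminals, or all vertices are terminals.

### 8.2 Joins and cuts

If $\ell$ is the binary vector of an even set of vertices, (1) is the $T$-join problem. In a 3-connected graph, Lemmas 6.1, 3.1 and 3.3 show that it has no exact ascent rule once there are four or more odd vertices.

If $M$ is the bond matroid of a graph with an added edge $\ell=st$, then (1) is the minimum $(s,t)$-cut problem. The only possible obstruction is a $K_{3,3}$-minor that uses $\ell$. In its absence, Sect. 5.2 applies with $m=1$, so $\mathcal F$ consists of the $(s,t)$-paths and $v\equiv1$. This includes the planar flows of [7, Sect. 6.4.2].
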